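# Testing the IID Assumption for Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many systems are needed to test the assumption that a quantum source is independent and identically distributed (i.i.d.). A test measures all but $k$ of $N$ randomly ordered systems of dimension $d$. It must accept every i.i.d. source with high probability. On any source, however entangled, it must be unlikely to accept unless the $k$ remaining systems are then close to a mixture of i.i.d. states. For $d\ge 8$, $k\ge2$ and error $\varepsilon$ below an absolute constant, we prove that

$$N=\Theta\Big(\min\Big\{(k^2d/\varepsilon^2)^{2/3},\; kd/\varepsilon\Big\}\Big)$$

systems are necessary and sufficient. For fixed $k$ and $\varepsilon$ this is $\Theta(d^{2/3})$, whereas the optimal quantum de Finetti theorem needs $\Theta(d)$. One test serves every algorithm that is subsequently run on the $k$ systems. At small constant error, the exponent $2/3$ cannot be improved even by arbitrary quantum processing. We also show that tailoring the test to a task need not restore the i.i.d. rates. At small constant error, verifying bipartite product states on $n$ qubits takes $\Theta(2^{n/4})$ systems and verifying stabilizer states takes $n\pm O(1)$. Constantly many suffice for both tasks if the systems are only classically correlated.

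## 1 Introduction

Most guarantees for learning and verifying quantum states assume that the input has the form $\sigma^{\otimes N}$. A source with memory, or one supplied by an adversary, need not behave in this way. Fawzi, Kueng, Markham and Oufkir [1] proposed a framework for such sources: shuffle the systems, measure a training set, and make a statement about what is left. They showed that, for robust tasks, any $k$-copy algorithm can be run in this setting on $O(k^3d^2\log d)$ systems. They asked whether general algorithms can be extended efficiently, or whether an information-theoretic limit prevents it.

Their reduction rests on a de Finetti theorem. The best theorem of this type is now known: shuffling alone brings $k$ systems close to a mixture of i.i.d. states once $N\gg kd$, and the linear dependence on $d$ is optimal [2, 3]. However, an experimenter who doubts an assumption can also check it and abort if the check fails, as every verification protocol does. Lower bounds for de Finetti theorems do not apply to such a procedure, because the states that attain them may be easy to detect.

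We find the optimal check, up to constant factors in all parameters (Theorem 2.2). The test counts the rows of a Young diagram. The main work is the matching lower bound. We construct entangled sources that no measurement can distinguish from a random i.i.d. source, and we use a stopped martingale to show that their marginals are far from every i.i.d. mixture. We then treat arbitrary channels (Theorem 2.3), learning (Corollary 2.4) and two standard verification tasks (Theorem 2.5).

## 2 Results

### 2.1 Evaluating a test

A source emits systems $A_1,\dots,A_N$, each isomorphic to $A=\mathbb C^d$. As in [1], they undergo a uniformly random permutation that is then forgotten, so their state $\rho$ is permutation invariant. The first $k$ systems are held out and the others form the training set. A *test* is an operator $0\le M\le \mathbb I$ on the training set. We write $a=\operatorname{Tr}[(\mathbb I\otimes M)\rho]$ for its acceptance probability and $\rho_{\rm acc}$ for the state of the held-out systems conditioned on acceptance. Let $\operatorname{dist}(\tau,\xi)=\frac12\|\tau-\xi\|_1$.

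**Definition 2.1** (Error of a test). Let $\mathcal X$ be a set of states on $A$ and $\mathcal T$ a closed convex set of states on $A^{\otimes k}$. A test for $(\mathcal X,\mathcal T)$ has error at most $\varepsilon$ if the following hold.

- *Completeness:* for every $\sigma\in\mathcal X$, it accepts $\sigma^{\otimes N}$ with probability at least $1-\varepsilon$.
- *Soundness:* for every permutation invariant $\rho$, we have $a\cdot\operatorname{dist}(\rho_{\rm acc},\mathcal T)\le\varepsilon$.

To test the i.i.d. assumption, we let $\mathcal X$ consist of all states and take

$$\mathcal T=\mathrm{IID}_k:=\operatorname{conv}\{\sigma^{\otimes k}:\sigma\text{ a state on }A\}.$$

Mixtures must be allowed, because a test that accepts i.i.d. sources also accepts their mixtures. A state in $\mathrm{IID}_k$ behaves in every experiment as $k$ copies of one unknown state.

Classical correlations are harmless here. If $\rho$ is fully separable, comparing sampling with and without replacement [4] gives

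$$\operatorname{dist}(\rho^{A_1\cdots A_k},\mathrm{IID}_k)\le k^2/(2N).\tag{1}$$

All dependence on $d$ below is therefore caused by entanglement between the systems.

### 2.2 The optimal test of the i.i.d. assumption

We allow a rank promise on the sources that must be accepted. The case $r=d$ is the absence of a promise.

**Theorem 2.2** (Optimal error). *Let $\varepsilon^*(N,k,d,r)$ be the least error of a test for $(\mathcal X,\mathrm{IID}_k)$, where $\mathcal X$ is the set of states of rank at most $r$. There is an absolute constant $c>0$ such that, for all $d\ge8$, $1\le r\le d$ and $2\le k\le N$,*

$$c\,\gamma\le\varepsilon^*(N,k,d,r)\le16\,\gamma,\qquad \gamma=\min\left\{1,\ \frac{k\sqrt{d\,\min\{r,\sqrt N\}}}{N}\right\}.$$

*Consequently, for $\varepsilon<c$, the number of systems necessary and sufficient for error $\varepsilon$ is*

$$N=\Theta\Big(\min\Big\{(k^2d/\varepsilon^2)^{2/3},\ k\sqrt{dr}/\varepsilon\Big\}\Big).$$

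The upper bound is attained by the following procedure.

**Algorithm 1** (Row test). Set $R=\min\{r,\lfloor4\sqrt N\rfloor\}$. Measure the Young diagram of the training set (weak Schur sampling). Accept if it has at most $R$ rows.

The exponent arises as follows. Whatever the rank of $\sigma$, the diagram of $\sigma^{\otimes N}$ has $O(\sqrt N)$ rows with high probability. A permutation invariant state with so few rows has a bosonic extension with ancillas of dimension $O(\sqrt N)$, where a general state needs dimension $d$. The bosonic de Finetti theorem of [3] then has error $O(k\,d^{1/2}N^{-3/4})$.

For $r=d$, testing improves on shuffling when $k/\varepsilon\ll d$, and gains only a constant factor beyond that point. Algorithm 1 rejects an i.i.d. source with probability at most $2^{-4\sqrt N}$, and allowing some rejection is essential. A test that always accepts $(\mathbb I/d)^{\otimes N}$ is $M=\mathbb I$, whose error is $\Theta(\min\{1,kd/N\})$ (Remark 4.4).

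One could hope to do better by repairing the source with a general quantum operation. At small constant error this does not change the exponent.

**Theorem 2.3** (Arbitrary processing). *Let $2\le N\le(d/6)^{2/3}$ and let $\Lambda$ be a channel from $A^{\otimes N}$ to $A^{\otimes2}$. Suppose that $\operatorname{dist}(\Lambda(\sigma^{\otimes N}),\sigma^{\otimes2})\le\varepsilon$ for every state $\sigma$, and that $\operatorname{dist}(\Lambda(\rho),\mathrm{IID}_2)\le\varepsilon$ for every permutation invariant $\rho$. Then $\varepsilon\ge1/26$.*

Conversely, for every fixed $\varepsilon>0$, Algorithm 1 gives such a channel with $N=O(d^{2/3})$ if we output $(\mathbb I/d)^{\otimes 2}$ upon rejection.

### 2.3 Application: learning with a general algorithm

After the test, any algorithm designed for i.i.d. inputs can be run on the held-out systems. Up to the error of the test, it sees copies of a randomly drawn state $\sigma$, and its guarantee holds with respect to that state.

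The criterion of [1] instead compares the prediction $p$ with the state $\rho_p$ of one further system, conditioned on what was observed. A task is a family of sets $\mathrm{SUCCESS}_\varepsilon$ of pairs $(p,\sigma)$. It is *robust* if $(p,\sigma)\in\mathrm{SUCCESS}_\varepsilon$ and $\|\sigma-\xi\|_1\le\varepsilon'$ imply $(p,\xi)\in\mathrm{SUCCESS}_{\varepsilon+\varepsilon'}$. We call it *convex* if each set $\{\sigma:(p,\sigma)\in\mathrm{SUCCESS}_\varepsilon\}$ is convex. Shadow tomography and fidelity estimation with a pure target are examples.

**Corollary 2.4** (Learning after the test). *Consider a robust convex task and an algorithm with finitely many outputs that solves it from $k$ i.i.d. copies, with precision $\varepsilon$ and error probability $\delta$, using arbitrary measurements. Let $0<\eta<1$. Run Algorithm 1 with $r=d$ and $k+1$ held-out systems, where*

$$N=O\big(\min\{(k^2d/\eta^2)^{2/3},\,kd/\eta\}\big).$$

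*Upon acceptance, run the algorithm on $k$ of them. Every i.i.d. source is accepted with probability at least $1-2^{-4\sqrt N}$. For every source,*

$$\mathbb P\big[\text{accept and }(p,\rho_p)\notin\mathrm{SUCCESS}_{2\varepsilon}\big]\le 2(\delta+2\eta)/\varepsilon .$$

Unlike the reduction of [1], this procedure may abort on a source that is not i.i.d., and the last inequality requires convexity.

### 2.4 Application: verification of pure states

The lower bounds above concern tests that do not depend on the task. The same method also applies to tests designed for one task. To *verify* a family $\mathcal X$ of pure states is to test for $(\mathcal X,\operatorname{conv}\mathcal X)$ with $k=1$. The source may thus choose which member of the family it delivers.

We consider two families that can be tested with constantly many i.i.d. copies [5, 6].

**Theorem 2.5** (Product and stabilizer states).

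1. *Let $\mathcal X$ be the pure product states on $\mathbb C^D\otimes\mathbb C^D$. Every test with $N\le\sqrt{D/2}$ has error at least $1/4$. Error $\varepsilon$ is achievable with $N=O(\sqrt D/\varepsilon+1/\varepsilon^2)$.*
2. *Let $\mathcal X$ be the $n$-qubit stabilizer states. Every test with $N\le n-5$ has error at least $1/16$. Error $\varepsilon$ is achievable with $N=n+O(1/\varepsilon^2)$.*

*If soundness is required only for fully separable sources, then $O(\varepsilon^{-5})$ systems suffice in both cases, independently of $D$ and $n$.*

With $D=2^{n/2}$, part 1 gives an exponential information-theoretic limit of the kind asked about in [1]. Identifying an unknown stabilizer state takes $n\pm O(1)$ copies at small constant error [7]. By part 2, verification without the i.i.d. assumption is therefore as hard as learning, up to an additive constant.

## 3 Discussion

### 3.1 Related work

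**De Finetti theorems.** Christandl, König, Mitchison and Renner [2] proved the error bound $O(kd^2/N)$, and used antisymmetric and rectangular Werner states to obtain lower bounds. Jeronimo, Wu and Xu [3] improved the upper bound to $O(kd/N)$, and to $O(k\sqrt d/N)$ for bosons. They showed optimality for fixed $k$, and optimality in $k$ in a large-dimension regime. We use their bosonic bound as a black box. Our lower bound hides a rectangular Werner state inside the diagrams that an i.i.d. source produces, and bounds its distance from $\mathrm{IID}_k$ for every $k$. For restricted measurements, de Finetti theorems with logarithmic dependence on $d$ are known [1, 8].

**Testing assumptions.** Pairing a learner with a test of its assumptions follows the classical framework of Rubinfeld and Vasilyan [9]. Mazzola and Renner [10] note that an exact tensor power structure cannot be certified, and that a test which always accepts a full-rank i.i.d. source is trivial. Our target, a mixture on a few held-out systems, avoids the first obstruction, and a small rejection probability avoids the second. O'Donnell and Wright [11] count rows to test the rank of an i.i.d. source. The moment bound (7) below is a special case of a bound in [12].

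**Verification.** Non-i.i.d. guarantees are known for tomography [13, 14] and for verifying one known pure state [15]. Theorem 2.5 concerns a whole family. In part 1, the upper bound follows from the two-sided theorem of [3], and the attack uses the familiar purified antisymmetric state [2, 3]. The additional point is that this attack can be made undetectable. Part 2 uses the Clifford commutant of Gross, Nezami and Walter [6], whose stabilizer de Finetti theorem becomes nontrivial at order $n^2$ systems. Our upper bound adapts the argmax method of [3]. The role of vectors orthogonal to certain code spaces is known from [16].

### 3.2 Future directions

For general channels we have determined only the dependence on $d$ at constant error. We do not know whether they obey the full lower bound of Theorem 2.2. It is also open how much task-specific tests can save in the worst case: for families testable with constantly many copies, our strongest lower bound is $d^{1/4}$. Finally, Algorithm 1 measures the training set collectively, and the optimal cost with limited quantum memory remains to be found.

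## 4 Methods

Section 4.1 collects standard facts and the lemma behind our lower bounds for tests. Sections 4.2 and 4.3 prove the two halves of Theorem 2.2, together with Corollary 2.4. Section 4.4 proves Theorem 2.3 and Section 4.5 proves Theorem 2.5.

### 4.1 Notation and preliminaries

We write $F_{il}$ for the swap of systems $i$ and $l$. For a Young diagram $\lambda$ with $N$ boxes, $V_\lambda(A)$ is the corresponding irreducible representation of $U(d)$, and $[\lambda]$ is that of $\mathfrak S_N$, of dimension $f^\lambda$. We use the following facts [11, 17].

**(F1) Schur–Weyl duality.** We have $A^{\otimes N}=\bigoplus_\lambda V_\lambda(A)\otimes[\lambda]$, and a permutation invariant state has the form $\bigoplus_\lambda\rho_\lambda\otimes\mathbb I/f^\lambda$. It is *of type $\lambda$* if it is supported on that block. Averaging a state of type $\lambda$ over conjugation by $U^{\otimes N}$ gives the normalized projector onto the block. On this block, $\sum_{i\ne l}F_{il}=\sum_a\lambda_a(\lambda_a-2a+1)$.

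**(F2) Cauchy decomposition.** We have $\mathrm{Sym}^N(A\otimes\mathbb C^R)=\bigoplus_\lambda V_\lambda(A)\otimes V_\lambda(\mathbb C^R)\otimes\Phi_\lambda$, where $\Phi_\lambda\in[\lambda]\otimes[\lambda]$ is maximally entangled and $\lambda$ has at most $\min\{d,R\}$ rows.

**(F3) Random words.** The diagram measured on $\sigma^{\otimes N}$ is distributed as the Robinson–Schensted–Knuth shape of a word of $N$ letters drawn independently from the spectrum of $\sigma$. The number of rows is the length of the longest strictly decreasing subsequence. The first row $\lambda_1$ is the length of the longest weakly increasing one.

**(F4) Branching.** Under $U(A')\times U(B)$, we have $V_\lambda(A'\oplus B)=\bigoplus_{\alpha\subseteq\lambda}V_\alpha(A')\otimes V_{\lambda/\alpha}(B)$. The second factor is nonzero if $\dim B$ is at least the number of rows of $\lambda$.

We also use two results of Jeronimo, Wu and Xu.

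**Theorem 4.1** ([3, Theorems 1.3 and 1.4]). *Let $D\ge 2$ and $2\le k\le N$. The $k$-system marginal of a state on $\mathrm{Sym}^N(\mathbb C^D)$ is within distance $4k\sqrt D/N$ of a mixture of pure tensor powers. The one-pair marginal of a state on $\mathrm{Sym}^N(\mathbb C^D)\otimes\mathrm{Sym}^N(\mathbb C^D)$ is within distance $\sqrt D/(2N)$ of a separable state.*

For a nonempty convex set of states $\mathcal T$, a *witness* is an operator $W=P-\big(\sup_{\xi\in\mathcal T}\operatorname{Tr}[P\xi]\big)\mathbb I$ with $0\le P\le\mathbb I$. It satisfies $\|W\|_\infty\le1$. By the minimax theorem,

$$\operatorname{dist}(\tau,\mathcal T)=\max_W\operatorname{Tr}[W\tau],\qquad a\cdot\operatorname{dist}(\rho_{\rm acc},\mathcal T)=\max_W\operatorname{Tr}[(W\otimes M)\rho].\tag{2}$$

**Lemma 4.2** (Undetectable attacks). *Let $\rho_y$ be a random permutation invariant state and $\sigma$ a random element of $\mathcal X$. Suppose that*

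$$\operatorname{dist}(\mathbb E\rho_y,\mathbb E\sigma^{\otimes N})\le\eta,\qquad \mathbb E\operatorname{dist}(\rho_y^{A_1\cdots A_k},\mathcal T)\ge\Delta .$$

*Then every test for $(\mathcal X,\mathcal T)$ has error at least $(\Delta-\eta)/2$.*

*Proof.* Let the test have error $\varepsilon$ and accept $\rho_y$ with probability $a_y$. Completeness gives $\mathbb E[1-a_y]\le\varepsilon+\eta$. The held-out marginal is a mixture of its accepted and rejected parts. By convexity and soundness, its distance from $\mathcal T$ is at most $\varepsilon+(1-a_y)$. Taking expectations gives $\Delta\le2\varepsilon+\eta$. ∎

### 4.2 Analysis of the row test

*Proof of the upper bound in Theorem 2.2.*

**Completeness.** If $R=r$, then (F3) shows that states of rank at most $r$ are always accepted. Otherwise $t=R+1>4\sqrt N$. Any $t$ given positions of an i.i.d. word are strictly decreasing with probability at most $1/t!$. The rejection probability is therefore at most

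$$\binom Nt\frac1{t!}\le\Big(\frac{e^2N}{t^2}\Big)^t\le2^{-4\sqrt N}\le\frac1N\le\gamma.$$

**Soundness.** We show that the soundness error is at most $8k\sqrt{dR}/N$, which implies the claim. We may assume $k\le N/2$.

Let $P$ project onto the diagrams of all $N$ systems that have at most $R$ rows. It commutes with $\rho$ and with $\mathbb I\otimes M$. The diagram of the training set is contained in that of all systems, so $P\le\mathbb I\otimes M$. For every witness $W$,

$$\operatorname{Tr}[(W\otimes M)\rho]\le\operatorname{Tr}[(W\otimes\mathbb I)P\rho P]+\operatorname{Tr}[(\mathbb I\otimes M)(\mathbb I-P)\rho].\tag{3}$$

By (F1) and (F2), $P\rho P$ is the marginal of a subnormalized state on $\mathrm{Sym}^N(A\otimes\mathbb C^R)$. Applying Theorem 4.1 and tracing out the ancillas bounds the first term by $4k\sqrt{dR}/N$.

For the second term, jointly measure the diagrams $\lambda^{(j)}$ of the last $j$ systems, for $j=N,N-1,\dots,N-k$. The state on $[\lambda^{(N)}]$ is maximally mixed, so each step replaces $\lambda$ by $\lambda-\square$ with probability $f^{\lambda-\square}/f^\lambda$. The second term of (3) is the probability that $\lambda^{(N)}$ has more than $R$ rows while $\lambda^{(N-k)}$ has at most $R$. This requires a step from $R+1$ rows to $R$ rows.

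Suppose $\lambda$ has $j$ boxes and $R+1$ rows, the last being a single box $\square$. The hook lengths $h_1,\dots,h_R$ of the boxes above $\square$ are distinct integers, each at least $2$. The hook length formula gives

$$\frac{f^{\lambda-\square}}{f^\lambda}=\frac1j\prod_{i=1}^R\frac{h_i}{h_i-1}\le\frac{R+1}j\le\frac{4R}N .$$

Summing over the $k$ steps bounds the second term by $4kR/N\le4k\sqrt{dR}/N$. ∎

This argument holds for every $d\ge2$.

*Proof of Corollary 2.4.* Choose $N$ so that the row test has error at most $\eta$. Let $\{E_p\}$ be the measurement performed by the algorithm, and let $\mathcal S_p=\{\sigma:(p,\sigma)\in\mathrm{SUCCESS}_\varepsilon\}$. For a state $\tau$ on $k+1$ systems, define

$$\mathcal L(\tau)=\sum_p\mathbb P_\tau[p]\operatorname{dist}(\tau_p,\mathcal S_p)=\max_{(W_p)}\operatorname{Tr}\Big[\tau\sum_pE_p\otimes W_p\Big].$$

Here $W_p$ ranges over the witnesses for $\mathcal S_p$. If $\mathcal S_p$ is empty, we take the distance to be $1$ and $W_p=\mathbb I$.

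The function $\mathcal L$ is convex and $2$-Lipschitz for $\operatorname{dist}$. It is at most $\delta$ on tensor powers, and hence on $\mathrm{IID}_{k+1}$. Thus $a\,\mathcal L(\rho_{\rm acc})\le\delta+2\eta$. By robustness, $(p,\rho_p)\notin\mathrm{SUCCESS}_{2\varepsilon}$ implies $\operatorname{dist}(\rho_p,\mathcal S_p)\ge\varepsilon/2$. Markov's inequality concludes the proof. ∎

### 4.3 An undetectable entangled source

A *singlet* will mean a permutation invariant state on $(\mathbb C^p)^{\otimes m}$ that is supported on $SU(p)$-invariant vectors. We first show that the marginals of a singlet are far from i.i.d. mixtures. We then hide a singlet in a source that looks i.i.d.

#### 4.3.1 A martingale that detects singlets

**Lemma 4.3.** *For all $p,j\ge2$ there is a Hermitian operator $H_j$ on $(\mathbb C^p)^{\otimes j}$ with $\|H_j\|_\infty\le1$ such that:*

1. *$\operatorname{Tr}[H_j\sigma^{\otimes j}]\ge0$ for every state $\sigma$;*
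2. *$\operatorname{Tr}[(H_j\otimes\mathbb I)\omega]\le-\frac1{576}\min\{1,jp/m\}$ for every singlet $\omega$ on $m\ge j$ systems.*

*Proof.* Let $(t_\beta)$ be an orthonormal basis of the traceless Hermitian matrices, and put $\tilde p=p-1/p$. Then

$$G_{li}:=F_{li}-\mathbb I/p=\sum_\beta t_\beta^{(l)}t_\beta^{(i)},\qquad\sum_\beta t_\beta^2=\tilde p\,\mathbb I .$$

Define $X_i=\sum_{l<i}G_{li}$ and $S_i=X_1+\dots+X_i$. The $X_i$ are shifted Jucys–Murphy elements. They commute, so in any state they form a classical stochastic process, with $S_1=0$ and $|X_i|\le2j$ for $i\le j$.

Let $\tau$ be the first $i\le j$ with $|S_i|\ge16j$, or $\tau=j$ if there is none. Set $H_j=S_\tau/(18j)$, so that $\|H_j\|_\infty\le1$.

**I.i.d. states.** We show that $(S_i)$ is a submartingale, so that part 1 follows by optional stopping. Let $E$ be a joint spectral projector of $X_1,\dots,X_i$. It acts on the first $i$ systems and commutes with all $U^{\otimes i}$.

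Work in an eigenbasis of $\sigma$, with eigenvalues $x_1,\dots,x_p$. For a vector $w$ of letter counts, let $c_w\ge0$ be the sum of the diagonal entries of $E$ over the strings with those counts. Then $c_w$ is unchanged when the entries of $w$ are permuted. Writing $x^w=\prod_ax_a^{w_a}$, we have

$$\operatorname{Tr}[EX_{i+1}\sigma^{\otimes(i+1)}]=\sum_wc_wx^w\sum_aw_a\Big(x_a-\frac1p\Big)=\frac1p\sum_{a<b}\sum_wc_wx^w(w_a-w_b)(x_a-x_b).$$

For fixed $a<b$, pair $w$ with the vector $w'$ obtained by exchanging $w_a$ and $w_b$. The pair contributes $c_w(x^w-x^{w'})(w_a-w_b)(x_a-x_b)\ge0$.

**Singlets.** Invariance means that $\sum_lt_\beta^{(l)}\omega=0$ for all $\beta$. Hence, for every $l$,

$$\sum_{l'\ne l}G_{ll'}\,\omega=-\tilde p\,\omega.\tag{4}$$

Summing over $l\le i$ gives $\sum_{l\le i<l'}G_{ll'}\,\omega=-C_i\,\omega$, where

$$C_i=i\tilde p+2S_i=\sum_\beta\Big(\sum_{l\le i}t_\beta^{(l)}\Big)^2\ge0 .$$

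By symmetry among the last $m-i$ systems,

$$\mathbb E[X_{i+1}\mid X_1,\dots,X_i]=-C_i/(m-i).\tag{5}$$

Permutation invariance also gives $\operatorname{Var}(X_{i+1})=iv+i(i-1)\xi$, where $v=\operatorname{Var}(G_{12})\le1$ and $\xi$ does not depend on $i$. By (4), this variance vanishes for $i=m-1$. So $\xi\le0$ when $m\ge3$, and in all cases $\operatorname{Var}(X_{i+1})\le i$.

By (5), $S_i=Y_i-K_i$, where $K_i=\sum_{l=1}^{i-1}C_l/(m-l)$ is nonnegative and nondecreasing and $(Y_i)$ is a mean-zero martingale. The variance bound gives $\mathbb EY_\tau^2\le j^2/2$. Put

$$b:=-\mathbb ES_\tau=\mathbb EK_\tau\ge\frac1m\sum_{i=1}^{j-1}\mathbb E[\mathbf 1_{\tau>i}\,C_i].\tag{6}$$

If $b\ge j/32$, part 2 holds. Suppose that $b<j/32$, and fix $i<j$. On the event $\tau\le i$ we have $|S_\tau|\ge16j$, so

$$\mathbb P[\tau\le i]\le\frac{\mathbb E|Y_\tau|+b}{16j}\le\frac1{16}.$$

On the same event, either $S_\tau<0$ or $16j\le S_\tau\le Y_\tau$. In both cases $S_\tau\le Y_\tau^2/(16j)$. Therefore

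$$\mathbb E[\mathbf 1_{\tau>i}S_i]=\mathbb ES_{\min\{\tau,i\}}-\mathbb E[\mathbf 1_{\tau\le i}S_\tau]\ge-b-\frac j{32}\ge-\frac j{16}.$$

It follows that $\mathbb E[\mathbf 1_{\tau>i}C_i]\ge\frac{15}{16}i\tilde p-\frac j8$. We substitute this in (6) and use $\tilde p\ge3p/4$ and $p\ge2$:

$$b\ge\frac{j(j-1)}m\Big(\frac{15}{32}\tilde p-\frac18\Big)\ge\frac{j(j-1)p}{4m}\ge\frac{j^2p}{8m}.$$

Dividing by $18j$ proves part 2. ∎

**Remark 4.4.** Take $p=\min\{d,N\}$ and $m=p\lceil N/p\rceil\le2N$. A singlet exists because $p$ divides $m$. Its marginal on $N$ systems shows that the de Finetti error $O(\min\{1,kd/N\})$ of [3] is optimal for all $d\ge2$ and $2\le k\le N$.

#### 4.3.2 Hiding a singlet in a given diagram

**Lemma 4.5.** *Let $R,q,L,s$ be positive integers with $p:=qR\ge2$ and $pq+s\le d$, and suppose $m:=pL\ge N/8$. Let $\lambda$ have $N$ boxes, at most $s$ rows, and $\lambda_R\ge qL$. Then there is a state $\rho$ of type $\lambda$ such that, for $2\le k\le N$,*

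$$\operatorname{dist}(\rho^{A_1\cdots A_k},\mathrm{IID}_k)\ge c_1\min\{1,kp/N\},\qquad c_1=\frac1{2\cdot576\cdot128}.$$

*Proof.* Write $A=A'\oplus B$ with $A'=\mathbb C^p\otimes\mathbb C^q$ and $\dim B\ge s$. Call a system *marked* if it lies in $A'$. Let $U\in SU(p)$ act on $A$ as $(U\otimes\mathbb I)\oplus\mathbb I$. Let $\alpha\subseteq\lambda$ be the rectangle with $R$ rows of length $qL$, which has $m$ boxes.

**The state.** Identify $\mathrm{Sym}^m(A'\otimes\mathbb C^R)$ with the homogeneous polynomials of degree $m$ in the entries of $q$ matrices $Z_1,\dots,Z_q$ of size $p\times R$. Placed side by side, these form a square matrix. Consider

$$\det(Z_1|Z_2|\cdots|Z_q)^L .$$

Under $Z_t\mapsto Z_tg$ with $g\in U(R)$, this polynomial is multiplied by $\det(g)^{qL}$, which is the representation $V_\alpha(\mathbb C^R)$. Under $Z_t\mapsto UZ_t$ with $U\in SU(p)$, it is unchanged. By (F2), $V_\alpha(A')$ therefore contains a nonzero $SU(p)$-invariant vector.

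By (F4), $V_\lambda(A)$ contains an $SU(p)$-invariant unit vector $v$ with exactly $m$ marked systems. Set $\rho=|v\rangle\langle v|\otimes\mathbb I/f^\lambda$. Measuring which systems are marked commutes with the action of $SU(p)$. The outcome is a uniformly random set of size $m$. Conditioned on it, the $\mathbb C^p$ factors of the marked systems form a singlet.

**The distance.** Define an observable $H$ on the held-out systems as follows. Measure which of them are marked, and let $J$ be their number. If $J\ge2$, measure $H_J$ on their $\mathbb C^p$ factors. Otherwise output $0$. Then $\|H\|_\infty\le1$.

In an i.i.d. state, the $\mathbb C^p$ factors of the marked systems are again i.i.d. given the marks. So $H$ has nonnegative expectation on $\mathrm{IID}_k$. For $2\le J\le k$ we have

$$\min\{1,Jp/m\}\ge\frac{J(J-1)}{k(k-1)}\min\{1,kp/N\},$$

and in the state $\rho$,

$$\mathbb E\,\frac{J(J-1)}{k(k-1)}=\frac{m(m-1)}{N(N-1)}\ge\frac{m^2}{2N^2}\ge\frac1{128}.$$

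Lemma 4.3 now gives $\operatorname{Tr}[H\rho^{A_1\cdots A_k}]\le-2c_1\min\{1,kp/N\}$, which proves the claim. ∎

#### 4.3.3 Proof of the lower bound in Theorem 2.2

Assume first that $N\ge16$, and choose

$$s=\Big\lfloor\min\Big\{r,\frac{\sqrt N}4,\frac d2\Big\}\Big\rfloor,\quad R=\Big\lceil\frac s2\Big\rceil,\quad q=\Big\lfloor\min\Big\{\sqrt{\frac d{2R}},\frac N{2s}\Big\}\Big\rfloor,\quad L=\Big\lfloor\frac N{2sq}\Big\rfloor .$$

These are positive integers. If $R=1$, then $q\ge2$ because $d\ge8$. Hence $p=qR\ge2$. We also have $pq+s\le d$ and $m=pL\ge RN/(4s)\ge N/8$. Finally, $R\ge\min\{r,\sqrt N\}/16$, so

$$p\ge\frac12\min\Big\{\sqrt{dR/2},\frac N4\Big\}\ge\frac1{12}\min\Big\{\sqrt{d\min\{r,\sqrt N\}},\,N\Big\}.$$

In particular, $\min\{1,kp/N\}\ge\gamma/12$.

Let $\sigma_0$ be maximally mixed on an $s$-dimensional subspace, and let $\lambda$ be the diagram measured on $\sigma_0^{\otimes N}$. It has at most $s$ rows. Put $x_a=\lambda_a-N/s$ for $a\le s$. Taking the expectation of $\sum_{i\ne l}F_{il}$ and using (F1),

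$$\frac{N(N-1)}s=\frac{N^2}s-Ns+\mathbb E\sum_ax_a^2+\mathbb E\sum_ax_a(s+1-2a).$$

The last sum is nonnegative because $x_a$ is nonincreasing. Thus

$$\mathbb E\sum_ax_a^2\le Ns.\tag{7}$$

If $\lambda_R<N/(2s)$, then at least $s/2$ rows satisfy $x_a^2>N^2/(4s^2)$. By Markov's inequality this has probability at most $8s^2/N\le1/2$. So $\lambda_R\ge N/(2s)\ge qL$ with probability at least $1/2$.

The source now acts as follows.

1. It draws $\lambda$ from the above distribution and draws a Haar random $U\in U(d)$.
2. If $\lambda_R\ge qL$, it prepares the state of Lemma 4.5. Otherwise it prepares any state of type $\lambda$.
3. It applies $U^{\otimes N}$.

By (F1), its average output is exactly $\mathbb E_U(U\sigma_0U^\dagger)^{\otimes N}$, and $\sigma_0$ has rank at most $r$. The set $\mathrm{IID}_k$ is invariant under $U^{\otimes k}$. Lemma 4.2 therefore applies with $\eta=0$ and $\Delta=c_1\gamma/24$, and gives $\varepsilon^*\ge c_1\gamma/48$.

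If $N<16$, a test on $N$ systems is also a test on $16$ systems that ignores some of them. At $N=16$ we have $\gamma\ge1/4$. So $c=c_1/192$ works in all cases. ∎

### 4.4 Arbitrary channels

*Proof of Theorem 2.3.* Averaging over $U(d)$ preserves both hypotheses, so we may assume that $\Lambda$ is covariant. The canonical purification of its Choi operator gives a Stinespring isometry

$$V:A^{\otimes N}\to A^{\otimes2}\otimes\mathcal E,\qquad\mathcal E=A^{\otimes N}\otimes\bar A^{\otimes2},$$

which intertwines the actions of $U(d)$. The negative entries of any highest weight $\kappa$ in $\mathcal E$ sum to at least $-2$. Let $Q$ project onto the non-polynomial components of $\mathcal E$, namely those with $\kappa_d<0$.

**Step 1: these components are rarely populated.** Let $e^{\rm out}_{ab}$ and $e^{\mathcal E}_{ab}$ denote the Lie algebra actions of $|a\rangle\langle b|$ on the output and on $\mathcal E$. Put $Y=\sum_{a,b}e^{\mathcal E}_{ab}\otimes|a\rangle\langle b|$.

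The Casimir operator $\sum_{a,b}e_{ab}e_{ba}$ has the value $C(\kappa)=\sum_i\kappa_i(\kappa_i+d+1-2i)$ on $V_\kappa$. On $V_\kappa\otimes\bar A$ it equals $C(\kappa)+d-2Y$. The components of this product are obtained by lowering one entry $\kappa_i$ by $1$ while keeping the weight nonincreasing. On such a component, $Y$ equals the integer $\kappa_i+d-i$.

This integer is nonzero when $\kappa_d<0$. For $i=d$ that is immediate. For $i<d$, vanishing would force $\kappa_i\le-1$ and $\kappa_{i+1}\le-2$, which is excluded. Hence $Y^2\ge Q\otimes\mathbb I$.

Let $s=\lfloor d/2\rfloor$ and let $\Pi$ project onto the first $s$ basis vectors. Take a unit vector $\varphi$ in the range of $\Pi^{\otimes N}$, and put $\Phi=(\mathbb I\otimes Q)V\varphi$. For $b>s$ and every $a$, the action of $|a\rangle\langle b|$ annihilates $\varphi$. So $e^{\mathcal E}_{ab}\Phi=-e^{\rm out}_{ab}\Phi$, and

$$\|\Phi\|^2\le\|Y(\Phi\otimes|b\rangle)\|^2=\sum_a\|e^{\rm out}_{ab}\Phi\|^2=\langle\Phi|(d+F_{12})\,e^{\rm out}_{bb}|\Phi\rangle\le(d+1)\langle\Phi|e^{\rm out}_{bb}|\Phi\rangle .$$

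We sum over $b>s$ and use $\sum_{b>s}e^{\rm out}_{bb}\le2(\mathbb I-\Pi^{\otimes2})$. Since $2(d+1)/(d-s)\le6$, this gives

$$\|\Phi\|^2\le6\operatorname{Tr}[(\mathbb I-\Pi^{\otimes2})\Lambda(|\varphi\rangle\langle\varphi|)].$$

For $\sigma_0=\Pi/s$, the first hypothesis now yields $\operatorname{Tr}[V^\dagger QV\sigma_0^{\otimes N}]\le6\varepsilon$.

**Step 2: choice of a diagram.** The operator $V^\dagger QV$ commutes with $U^{\otimes N}$. By (F1), it has the same expectation $w_\lambda$ in all states of type $\lambda$.

Let $q=\lfloor d/N\rfloor$ and $t=q+1>6\sqrt N$. The diagram of $\sigma_0^{\otimes N}$ cannot have $\lambda_1\ge t$ if $t>N$. If $t\le N$, then $t\le s$ and (F3) gives

$$\mathbb P[\lambda_1\ge t]\le\binom Nt\binom{s+t-1}ts^{-t}\le\Big(\frac{2e^2N}{t^2}\Big)^t\le\frac12 .$$

Hence some $\lambda$ satisfies $\lambda_1\le q$ and $w_\lambda\le12\varepsilon$.

**Step 3: the attack.** Write $A=(\mathbb C^N\otimes\mathbb C^q)\oplus B$. Let $\rho$ be the tensor product of the totally antisymmetric state on $(\mathbb C^N)^{\otimes N}$ and a state of the transposed type $\lambda^T$ on $(\mathbb C^q)^{\otimes N}$. Then $\rho$ has type $\lambda$.

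Let $(U,z)\in U(N)\times U(1)$ act on $A$ as $(U\otimes\mathbb I)\oplus z\mathbb I$. Every $\varphi$ in the support of $\rho$ transforms by the character $\det U$, and so does $\Phi'=(\mathbb I\otimes(\mathbb I-Q))V\varphi$. Both the output space and the range of $\mathbb I-Q$ are polynomial representations of $U(N)\times U(1)$. The output part of $\Phi'$ must therefore have degree zero in $z$. By the Littlewood–Richardson rule, its $U(N)$ diagram must lie inside the single column $(1^N)$. So it lies in $\bigwedge^2\mathbb C^N\otimes(\mathbb C^q)^{\otimes2}$.

Thus $\Lambda(\rho)$ has weight at least $1-12\varepsilon$ on this subspace. Every state in $\mathrm{IID}_2$ has weight at most $1/2$ there. The second hypothesis gives $\varepsilon\ge1/2-12\varepsilon$. ∎

### 4.5 Verification of pure states

We prove the claims of Theorem 2.5 in turn.

#### 4.5.1 Fully separable sources

Let $F(\sigma)=\max_{\psi\in\mathcal X}\langle\psi|\sigma|\psi\rangle$. The product test [5] and the stabilizer test [6, Theorem 3.3] use at most six copies and always accept members of $\mathcal X$. They reject a pure state $\phi$ with probability $\Omega(1-F(\phi))$.

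Let $\sigma$ have top eigenvalue $\mu$ and top eigenvector $\phi$. A swap test rejects $\sigma$ with probability at least $(1-\mu)/2$. The tests above reject it with probability $\Omega(\mu^6(1-F(\phi)))$. Since $F(\sigma)\ge\mu F(\phi)$, running both rejects with probability $\Omega(1-F(\sigma))\ge\Omega(\operatorname{dist}(\sigma,\operatorname{conv}\mathcal X)^2)$.

Repetition therefore gives error $\varepsilon/2$ on mixtures of i.i.d. sources, using $j=O(\varepsilon^{-2})$ systems. By (1) and (2), $N=O(j^2/\varepsilon)$ suffices for fully separable sources.

#### 4.5.2 Upper bounds

Let $P_\ell$ project onto $\mathcal U_\ell=\operatorname{span}\{\psi^{\otimes\ell}:\psi\in\mathcal X\}$. Let $\Delta_\ell$ be the largest distance from $\operatorname{conv}\mathcal X$ of the one-system marginal of a state on $\mathcal U_\ell$. Since $P_{\ell+1}\le\mathbb I\otimes P_\ell$, the sequence $\Delta_\ell$ is nonincreasing.

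For $N=L+K$, choose $\ell$ uniformly in $\{L,\dots,N-1\}$ and accept if $\ell$ training systems pass $P_\ell$. This test is perfectly complete. Let $a_\ell$ be the probability that $\ell$ systems pass $P_\ell$. For a witness $W$, the Cauchy–Schwarz inequality gives

$$\operatorname{Tr}[(W\otimes P_\ell)\rho]\le\operatorname{Tr}[P_{\ell+1}(W\otimes\mathbb I)P_{\ell+1}\rho]+2\sqrt{a_\ell-a_{\ell+1}}\le\Delta_L+2\sqrt{a_\ell-a_{\ell+1}} .$$

The differences $a_\ell-a_{\ell+1}$ sum to at most $1$, so the error is at most $\Delta_L+2/\sqrt K$.

For product states, Theorem 4.1 gives $\Delta_L\le\sqrt D/(2L)$. For stabilizer states, the next lemma allows $L=n+O(\log(2/\varepsilon))$. Taking $K=O(\varepsilon^{-2})$ proves both upper bounds.

**Lemma 4.6.** *For $n$-qubit stabilizer states, $\Delta_\ell\le12\cdot2^{(n-\ell)/2}$.*

*Proof.* The bound is trivial for $\ell<4$. By monotonicity, it suffices to prove it with constant $8$ for $\ell\ge4$ and $\ell\not\equiv1\pmod 4$.

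Fix $0\le P\le\mathbb I$. Let $\Psi\in\mathcal U_\ell$ be a top eigenvector of $P_\ell(P\otimes\mathbb I)P_\ell$, with eigenvalue $\theta$. Choose a stabilizer state whose $\ell$-th tensor power has maximal overlap with $\Psi$. After a Clifford change of basis it is $|0^n\rangle$, and we rescale $\Psi$ so that $\Psi(0,\dots,0)=1$.

Fix a nonzero $y\in\mathbb F_2^n$. For $v\in\{0,1\}^\ell$, write $\Psi_y(v)=\Psi(v_1y,\dots,v_\ell y)$. Any two nonzero amplitudes of a stabilizer state differ by a power of $\mathrm i$. By linearity, for $1\le|v|\le\ell-1$ the value $\Psi_y(v)$ depends only on the weight $|v|$ modulo $4$.

The four vectors $(|0\rangle+\mathrm i^u|y\rangle)/\sqrt2$ are stabilizer states. Maximality therefore gives $|\sum_v\mathrm i^{-u|v|}\Psi_y(v)|\le2^{\ell/2}$. Multiply these sums by $\mathrm i^u$ and average over $u$. Only the strings with $|v|\equiv1\pmod4$ survive, and there are at least $2^{\ell-2}-2^{\ell/2-1}\ge2^{\ell-3}$ of them. Hence

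$$|\Psi(y,0,\dots,0)|\le8\cdot2^{-\ell/2}.$$

Pairing the eigenvalue equation with $|0^n\rangle^{\otimes\ell}\in\mathcal U_\ell$ gives

$$\theta=\sum_y\langle0^n|P|y\rangle\,\Psi(y,0,\dots,0)\le\langle0^n|P|0^n\rangle+8\cdot2^{(n-\ell)/2}.$$

The claim follows from (2). ∎

#### 4.5.3 Lower bound for product states

Embed $\mathbb C^{2N}\otimes\mathbb C^N$ in $\mathbb C^D$. The $N$ bipartite systems contain $2N$ factors $\mathbb C^{2N}$, which we put in the totally antisymmetric state. On each side separately, we also put the $N$ factors $\mathbb C^N$ in the totally antisymmetric state. The signs cancel, so the resulting vector lies in $\mathrm{Sym}^N(\mathbb C^D)\otimes\mathrm{Sym}^N(\mathbb C^D)$.

In each system the two factors $\mathbb C^{2N}$ are antisymmetric. A product state has weight at most $1/2$ on this subspace, so the held-out system is at distance at least $1/2$ from the separable states.

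Now apply $(U\otimes U')^{\otimes N}$ with independent Haar random $U,U'$. By Schur's lemma, the average is the normalized projector onto $\mathrm{Sym}^N\otimes\mathrm{Sym}^N$. This is also the average $N$-th tensor power of a random product state. Lemma 4.2 gives error at least $1/4$.

#### 4.5.4 Lower bound for stabilizer states

Let $t\in\{N,N+1\}$ be even, so that $t\le n-4$. We construct an attack on $t$ systems and discard one if necessary.

Let $\Sigma$ be the set of $t$-dimensional subspaces $T\subseteq\mathbb F_2^t\oplus\mathbb F_2^t$ that contain the all-ones vector and satisfy $|x|\equiv|y|\pmod4$ for all $(x,y)\in T$. Put $R(T)=\big(\sum_{(x,y)\in T}|x\rangle\langle y|\big)^{\otimes n}$. By [6, Theorems 4.3 and 5.3], for $n\ge t-1$ these operators form a basis of the commutant of the $t$-th tensor power of the Clifford group. Moreover, for a uniformly random stabilizer state $S$,

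$$\bar\rho:=\mathbb E\,|S\rangle\langle S|^{\otimes t}=\frac1Z\sum_{T\in\Sigma}R(T),\qquad Z=2^{nt}\prod_{l=0}^{t-2}(1+2^{l-n}).\tag{8}$$

Polarization gives $x\cdot x'=y\cdot y'$ in $\mathbb F_2$ for $(x,y),(x',y')\in T$. Label basis states by binary matrices $Y$ with one row per system. There are two cases.

- $T$ is the *graph* of a binary matrix $O$ with $O^TO=\mathbb I$. Then $R(T)|Y\rangle=|OY\rangle$.
- $T$ contains some $(0,v)$ with $v\ne0$. Then $R(T)|Y\rangle=0$ unless $v^TY=0$, and $R(T)|Y+vy^T\rangle=R(T)|Y\rangle$ for all $y$.

**The state.** Write $\mathbb F_4=\mathbb F_2\oplus\zeta\mathbb F_2$, with $\zeta^3=1$ and conjugation $\bar x=x^2$. Identify the first $t$ qubits of each system with $t/2$ elements of $\mathbb F_4$, and set the other qubits to $|0\rangle$. Basis states are now matrices $Y\in\mathbb F_4^{t\times t/2}$.

Let $\mathsf U$ be the group of $t\times t$ matrices over $\mathbb F_4$ with $g^\dagger g=\mathbb I$. Let $\chi$ be a nontrivial complex character of $\mathbb F_4^\times$. Let $Y_0$ and $Y_1$ have columns $e_{2i-1}+e_{2i}$ and $e_{2i-1}+\zeta e_{2i}$ respectively, where $(e_i)$ is the standard basis. Then $Y_0^\dagger Y_0=Y_1^\dagger Y_1=0$ and $Y_0^\dagger Y_1=(1+\zeta)\mathbb I$. In particular, the column space of $Y_0$ is its own orthogonal complement. Up to normalization, define

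$$\Psi(Y)=\begin{cases}\chi(\det g)&\text{if }Y=gY_0\text{ with }g\in\mathsf U,\\0&\text{otherwise.}\end{cases}$$

This is well defined. Indeed, if $gY_0=Y_0$, then $g-\mathbb I$ annihilates the column space of $Y_0$, and by unitarity it maps into that space. So $(g-\mathbb I)^2=0$ and $\det g=1$. By construction, $\Psi(gY)=\chi(\det g)\Psi(Y)$ for $g\in\mathsf U$.

**Its marginal is far from the stabilizer states.** Let $C$ multiply the $\mathbb F_4$-vector held by one system by $\zeta$. This map is $\mathbb F_2$-linear, so $C$ is a Clifford unitary, and $C^3=\mathbb I$. Since $\operatorname{diag}(\zeta,1,\dots,1)\in\mathsf U$, the first system of $\Psi$ lies in an eigenspace of $C$ with eigenvalue $\nu\ne1$.

A stabilizer state $S$ has weight $(1+2\operatorname{Re}\bar\nu z)/3$ on this eigenspace, where $z=\langle S|C|S\rangle\in\mathbb Q(\mathrm i)$. If $|z|=1$, then $z^3=1$, so $z=1$ and the weight is $0$. Otherwise $S$ and $CS$ are distinct stabilizer states, so $|z|\le1/\sqrt2$. The marginal of $\Psi$ is therefore at distance at least $\Delta=(2-\sqrt2)/3$ from $\operatorname{conv}\mathcal X$.

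**The action of the commutant.** We claim that

$$R(T)\Psi=\Psi\ \text{ if $T$ is a graph},\qquad R(T)\Psi=0\ \text{ otherwise}.\tag{9}$$

A binary orthogonal matrix lies in $\mathsf U$ and has determinant $1$. This proves the first statement, and shows that $\Psi$ is permutation invariant.

For the second, it suffices to show that $\sum_y\Psi(Y+vy^T)=0$ whenever $\Psi(Y)\ne0$ and $v^TY=0$, where $y$ ranges over $\mathbb F_4^{t/2}$. For an invertible matrix $B$, the linear map sending $Y_0$ to $Y_0B$ and $Y_1$ to $Y_1(B^\dagger)^{-1}$ is unitary. Its determinant is $\det B/\overline{\det B}=(\det B)^{-1}$. Hence

$$\Psi(YB)=\chi(\det B)^{-1}\Psi(Y),$$

while $\Psi(YB)=0$ for singular $B$.

The column space of $Y$ is its own orthogonal complement, so $v=Yu$ for some $u\ne0$. Then $Y+vy^T=Y(\mathbb I+uy^T)$. The determinant $\det(\mathbb I+uy^T)=1+y^Tu$ takes every value in $\mathbb F_4$ equally often. The sum vanishes because $\chi$ is nontrivial, which proves (9).

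**The attack is almost undetectable.** Apply the same uniformly random Clifford unitary to every system of $\Psi$, and let $\tau$ be the average state. Let $\mathcal G$ be the space of all vectors satisfying (9). It is invariant under these unitaries, so it supports $\tau$. Since $\tau$ is a linear combination of the $R(T)$, it acts on $\mathcal G$ as a scalar. Thus $\tau$ is maximally mixed on $\mathcal G$.

Consider the Gram matrix $\Gamma_{TT'}=\operatorname{Tr}[R(T)^\dagger R(T')]=|T\cap T'|^n$. Its entries are nonnegative and its diagonal entries equal $2^{nt}$. By Clifford invariance, $\operatorname{Tr}[R(T)^\dagger\bar\rho]=\langle0|R(T)^\dagger|0\rangle=1$, so by (8) every row sums to $Z$. Gershgorin's theorem gives

$$\lambda_{\min}(\Gamma)\ge2\cdot2^{nt}-Z\ge(1-2^{t-n})Z\ge\tfrac{15}{16}Z .$$

Let $h$ be the number of graphs in $\Sigma$. By (9), the vector $\beta_T=\operatorname{Tr}[R(T)^\dagger\tau]$ is their indicator. Therefore

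$$\frac1{\dim\mathcal G}=\operatorname{Tr}[\tau^2]=\beta^\dagger\Gamma^{-1}\beta\le\frac{16h}{15Z}.$$

By (8), every vector of $\mathcal G$ is an eigenvector of $\bar\rho$ with eigenvalue $h/Z$. Hence $\bar\rho\ge\frac{15}{16}\tau$, and $\operatorname{dist}(\tau,\bar\rho)\le1/16$. By Lemma 4.2, every test has error at least $\frac12\big(\frac{2-\sqrt2}3-\frac1{16}\big)>\frac1{16}$. This completes the proof of Theorem 2.5. ∎
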